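# Beyond the Uniform Distribution: Tight Bounds for Learning Stochastic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Moitra showed that $k$-leaf decision trees with $s$ stochastic transitions per path can be learned to within $\epsilon$ of the Bayes error in time $O_{k,s}(n^{O(s+\log k)}\mathrm{poly}(1/\epsilon))$, under the uniform distribution. The Occam algorithms for deterministic trees need no assumption on the distribution. We determine what it costs to drop the assumption for stochastic trees.

The exponent becomes $\Theta(\sqrt k)$. We construct a fixed distribution, known to the learner, under which statistical query learning costs $n^{\Omega(\sqrt k)}$, at an accuracy independent of $n$. We give a matching algorithm that works under every distribution and is polynomial in $1/\epsilon$. More generally, if stochastic nodes have at most $\Delta$ children, the exponent is $\Theta(\Delta^s\log(1+\sqrt k/\Delta^s))$. For binary transitions, $s+\log k$ thus becomes $2^s\log k$ until it saturates near $\sqrt k$. The lower bound also holds for unknown distributions whose density is at most $1+2^{-\Omega(k)}$ times uniform.

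The main ingredient is an optimal threshold degree lower bound. As a consequence, we obtain a polynomial on $\{0,1\}^n$ with $O(\sqrt n)$ monomials whose sign has threshold degree $\Omega(\sqrt n)$. This shows that a bound of Hellerstein and Servedio is nearly tight.

## 1 Introduction

### 1.1 Background

We consider the following model of labelled data. An example $x$ is drawn from a *marginal* distribution on $\{0,1\}^n$, and a *stochastic decision tree* labels it by walking down from the root:

1. At a decision node, the walk reads one coordinate of $x$ and follows the corresponding edge.
2. At a stochastic node, it moves to a random child, chosen with fixed probabilities.
3. At a leaf, it outputs the label $b\in\{\pm1\}$ written there.

The learner must find a classifier with error at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the Bayes error. This is an instance of the probabilistic concept model of Kearns and Schapire [KS94].

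Without stochastic nodes, $k$-leaf trees can be learned in time $n^{O(\log k)}\mathrm{poly}(1/\epsilon)$ under every marginal [EH89, Blu92]. These Occam algorithms look for a hypothesis consistent with the data, so they do not apply to random labels. The low-degree algorithm [LMN93] tolerates random labels under the uniform marginal, but its exponent grows with $\log(1/\epsilon)$.

Chen and Moitra [CM19] combined the two advantages. Suppose the marginal is uniform and each path has at most $s$ stochastic nodes, of any out-degree. They observed that the positive examples form a mixture of $k$ subcubes, and proved that moments of order $O(\log k)$ determine such a mixture. From this they obtained running time $O_{k,s}(n^{O(s+\log k)}\mathrm{poly}(1/\epsilon))$. Blanc, Lange and Tan [BLT21] later gave a proper and noise-tolerant algorithm with running time $n^{O(\log(k/\epsilon)/\epsilon^2)}$, again for the uniform marginal.

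This leaves the third advantage of the Occam algorithms. Can the guarantee of [CM19] be extended to all marginals? The classical $n^{\Omega(\log k)}$ statistical query (SQ) lower bound for decision trees [BFJ+94] does not exclude it.

### 1.2 Our Results and Techniques

We show that SQ algorithms admit no such extension, and we find the correct exponent. A *$(k,s,\Delta)$-tree* has at most $k$ leaves, at most $s$ stochastic nodes on each path, and at most $\Delta$ children at each stochastic node. Throughout, $k\ge2$, $s\ge1$, $\Delta\ge2$, and
$$M=\Delta^s,\qquad \Phi=\Phi(k,M)=M\log\Big(1+\frac{\sqrt k}{M}\Big).$$
Thus $\Phi=\Theta(M\log k)$ when $M\le k^{0.49}$, and $\Phi=\Theta(\sqrt k)$ when $M\ge\sqrt k$.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$ and all $s,\Delta$, there is an $\epsilon>0$ with the following property. For all sufficiently large $n$ there is a marginal $\mathcal X$ on $\{0,1\}^n$ under which no SQ algorithm, even one that knows $\mathcal X$, learns $(k,s,\Delta)$-trees to error $\mathrm{opt}+\epsilon$ with $n^{c\Phi}$ queries of tolerance $n^{-c\Phi}$.*

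**Theorem 1.2.** *Under every marginal, $(k,s,\Delta)$-trees can be learned to error $\mathrm{opt}+\epsilon$, with probability $1-\delta$, in time $O_k(n^{O(\Phi)}\mathrm{poly}(1/\epsilon)\log(1/\delta))$ from $O_k(\mathrm{poly}(1/\epsilon)\log(n/\delta))$ samples. The algorithm uses only statistical queries.*

In particular, one stochastic node per path already forces the exponent $\sqrt k$. So do $\lceil\frac12\log k\rceil$ binary ones. Both theorems rest on the answer to a question about polynomials.

**Question 1.3.** *Let $f(x)=\mathbb E[b\mid x]$ for a $(k,s,\Delta)$-tree, and let $v\in\mathbb R$. What degree is needed for a polynomial to have the sign of $f-v$ wherever $f\neq v$?*

This is the *threshold degree* $\deg_\pm(f-v)$. The Minsky–Papert formula [MP69] shows that it can be $\Omega(k^{1/3})$. DNF formulas cannot do much better [KS04]. Our construction goes further by using transition probabilities of exponential precision.

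**Theorem 1.4.** *Every $(k,s,\Delta)$-tree $f$ has $\deg_\pm(f-v)\le7\Phi$ for all $v$. Some $(k,s,\Delta)$-tree $g$ has $\deg_\pm(g)=\Omega(\Phi)$.*

Large threshold degree does not by itself give an SQ lower bound. The associated hard marginal depends on the target, and queries that ignore the label may reveal it. For this reason such arguments usually apply only to correlational queries, as in [Fel08]. Chen, Koehler, Moitra and Yau [CKMY20] overcame the obstacle for halfspaces by adding adversarially chosen Massart noise. In our setting all noise must be produced by the tree itself. We arrange this with $O(k)$ extra leaves.

### 1.3 Applications

Theorem 1.4 says what becomes of the identifiability result of [CM19] under a general marginal.

**Corollary 1.5.** *Under any fixed marginal, the moments $\mathbb E[b\prod_{i\in S}x_i]$ with $|S|\le20\sqrt k$ determine the distribution of labelled examples from a $k$-leaf stochastic tree. For some marginals, moments of order $\Omega(\sqrt k)$ are necessary.*

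A second application concerns sparse polynomial threshold functions. Hellerstein and Servedio [HS07] learn the sign of a polynomial with $t$ monomials on $\{0,1\}^n$ by showing that it has threshold degree $O(\sqrt{n\log t})$. For polynomial $t$, the best earlier lower bound we know of is the $\Omega(n^{1/3})$ of Minsky and Papert. We close the gap up to a factor $O(\sqrt{\log n})$.

**Corollary 1.6.** *There is a nowhere-zero polynomial on $\{0,1\}^n$ with $O(\sqrt n)$ monomials and threshold degree $\Omega(\sqrt n)$.*

### 1.4 More Results

The accuracy in Theorem 1.1 is independent of $n$, but extremely small. If the marginal is unknown, we get explicit accuracies, and the marginal can be almost uniform.

**Theorem 1.7.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $k$, all $s,\Delta$, and all sufficiently large $n$. When the marginal is unknown, $n^{c\Phi}$ queries of tolerance $n^{-c\Phi}$ do not suffice to learn $(k,s,\Delta)$-trees to error $\mathrm{opt}+\epsilon$ in either of these settings:*

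*(a) $\epsilon\le k^{-C\Phi}$;*

*(b) $\epsilon\le2^{-Ck}$, and the marginal is promised to give each point probability at most $(1+2^{-ck})2^{-n}$.*

Under the marginals in (b), the Occam algorithms and low-degree regression both keep their usual running times. The combined guarantee of [CM19] does not survive.

All our learning lower bounds are for the SQ model and for small, dimension-independent $\epsilon$. The lower bound for mixtures of product distributions in [CM19] is of the same kind. We make no claim about absolute constant $\epsilon$.

### 1.5 Organization

- Section 2 fixes notation, states the results we use, and outlines the lower bounds.
- Section 3 proves the lower bound in Theorem 1.4, and Corollary 1.6.
- Section 4 proves Theorems 1.1 and 1.7.
- Section 5 proves the upper bound in Theorem 1.4, Corollary 1.5, and Theorem 1.2.

## 2 Preliminaries

### 2.1 Notation and Definitions

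Logarithms are base 2. We write $x_S=\prod_{i\in S}x_i$ and $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$. The Hamming weight of $x$ is $|x|$, and $e_j$ is the $j$th unit vector.

We identify a tree with its mean function $f(x)=\mathbb E[b\mid x]$, which depends on fewer than $k$ variables. A classifier $h$ has error $\mathrm{opt}+\frac12(\mathbb E|f|-\mathbb E[bh])$. A *coin* is a stochastic node that leads to the leaves $+1$ and $-1$ with equal probability.

Put $K=\min(M,\sqrt k)$. Considering the cases $M\le\sqrt k$ and $M>\sqrt k$ separately gives
$$K\le\Phi\le K\log(4\sqrt k/K)\le2\sqrt k.\tag{1}$$
By concavity of the logarithm, dividing $k$ by a constant changes $\Phi$ by at most a constant factor.

For signed measures on a cube, $\mu\equiv_D\nu$ means that they give the same integral to every polynomial of degree at most $D$. A function on a finite product space is *$D$-balanced* if, under the uniform measure, it is orthogonal to every function of at most $D$ coordinates.

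A statistical query of tolerance $\tau$ [Kea98] is a function $\phi(x,b)\in[-1,1]$. The oracle may return any number within $\tau$ of its expectation. A problem has *SQ cost more than $Q$* if no algorithm solves it with probability $2/3$ using $Q$ queries of tolerance $1/Q$.

### 2.2 Results We Use

**Fact 2.1** ([BCWZ99]). *There is $c_0>0$ such that, for $2^{-w}\le\xi\le1/3$, every polynomial within $\xi$ of $\mathrm{AND}$ at all points of $\{0,1\}^w$ has degree at least $c_0\sqrt{w\log(1/\xi)}$.*

**Fact 2.2** (Markov's inequality). *If a univariate polynomial of degree at most $d$ is bounded in absolute value by $H$ on an interval of length $l$, its derivative is bounded there by $2d^2H/l$.*

**Fact 2.3** (superconcentrators [Val76, Pip77]). *For every $m$ there is a directed acyclic graph with $m$ designated sources, $m$ designated sinks and $O(m)$ edges, in which any $j$ of these sources can be joined to any $j$ of these sinks by $j$ vertex-disjoint paths.*

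The *view* of a party in a protocol consists of its input, its random choices, and the messages it receives.

**Fact 2.4** ([BGW88]; see also [AL17]). *Let $2D+1$ parties, with private channels between all pairs, hold inputs from finite sets. Any function of the inputs can be computed by a protocol with a fixed number of rounds, finite message sets, and random choices uniform on finite sets, with the following guarantees. Every party always learns the correct output. The distribution of the joint view of any $D$ or fewer parties depends only on their own inputs and the output.*

### 2.3 Technical Overview for the Degree Lower Bound

A stochastic node above $m$ conjunctions of width $w$ computes a scaled affine function of their values, using about $mw$ leaves. To force degree $d$ with $O(d^2)$ leaves, we need both $m$ and $w$ to be $O(d)$.

At that width, polynomials of degree $d$ approximate a conjunction to within $2^{-\Theta(d)}$. Only a slight ambiguity remains: a false conjunction can look as though it were true with exponentially small probability. We call this a *leak*. We construct a halfspace on $O(d)$ variables for which no polynomial of degree $d$ can tolerate even this leak. To gain the logarithmic factor in $\Phi$, we replace each conjunction by a gadget whose value is invisible to monomials that read few of its variables.

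### 2.4 Technical Overview for the SQ Lower Bound

By duality, the hard tree $g$ is orthogonal to all low-degree polynomials under some distribution $\mu$. We want to simulate $\mu$ inside a marginal that does not depend on the target.

An example will encode random candidate transcripts of a private protocol that accepts an input $y$ with probability $\mu(y)$. The tree checks one hidden transcript. It evaluates $g(y)$ if the transcript is valid and accepting, and otherwise flips a coin. Privacy ensures that small parts of the transcript remain uncorrelated with the label. Routing the inputs through a superconcentrator keeps the number of checks at $O(k)$.

## 3 Trees of Large Threshold Degree

### 3.1 Simulating an Integer Parameter

The first lemma lets us treat an affine function of few bits as a single variable with exponential range. It is due to Sherstov [She13]. We include a proof of the form we need.

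**Lemma 3.1.** *Let $d\ge1$ and $q\ge2$ be integers. There are an affine function $\lambda$ of $O(d+\log q)$ bits, with integer coefficients of magnitude at most $q$, and distributions $\nu_\sigma$ on $\lambda^{-1}(\sigma)$ for $\sigma=0,\dots,q-1$, with the following property. The expectation under $\nu_\sigma$ of any monomial of degree $e\le d$ is a polynomial in $\sigma$ of degree at most $e$.*

*Proof.* Let $p=C(d+\lceil\log q\rceil)$ and $V=\binom p{\le2d}$. Take the constant $C$ large enough that $4q^2V^3<2^p$. Choose $a_0,\dots,a_p\in\{0,\dots,q-1\}$ independently and uniformly, and put $a(x)=a_0+\sum a_ix_i$. Let $X_\sigma=\{x\in\{0,1\}^p:a(x)\equiv\sigma \pmod q\}$, and let $\omega_\sigma$ give mass $q2^{-p}$ to each point of $X_\sigma$.

The residues $a(x)\bmod q$ are uniform and pairwise independent. Hence $\int\chi_S\,d\omega_\sigma$ has mean $\mathbf 1[S=\emptyset]$ and variance at most $q2^{-p}$. Summing these variances over all $\sigma$ and all $|S|\le2d$, we can fix $a$ so that every one of these integrals is within
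$$\zeta=(q^2V2^{-p})^{1/2}<1/(2V)$$
of its mean.

We claim that each $X_\sigma$ supports a $d$-wise uniform distribution. If not, a separating hyperplane gives a nonzero polynomial $P$ of degree at most $d$ that has mean zero on the cube and is nonnegative on $X_\sigma$. Scale it so that $\sum_S|\hat P(S)|=1$. Then $|P|\le1$ and $\mathbb EP^2\ge1/V$, and the Fourier coefficients of $P^2$ have absolute sum at most 1. Therefore
$$1/V-\zeta\le\int P^2\,d\omega_\sigma\le\int P\,d\omega_\sigma\le\zeta,$$
a contradiction.

Set $\lambda(x,x')=a(x)-q|x'|$ for $x'\in\{0,1\}^p$. To sample $\nu_\sigma$, draw $x$ from the distribution just found. Then draw $x'$ uniformly among strings of weight $(a(x)-\sigma)/q\in\{0,\dots,p\}$.

Given $x$, the expectation of $x_Sx'_T$ is $x_S$ times a polynomial of degree $|T|$ in $a(x)-\sigma$. If $|S|+|T|\le d$, averaging this over $x$ is the same as averaging over the whole cube. The result is a polynomial in $\sigma$ of degree at most $|T|$. ∎

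### 3.2 A Halfspace That Cannot Tolerate Leaks

**Definition 3.2.** Let $\ell$ be nowhere zero on $\{0,1\}^m$. A polynomial $P$ *represents $\ell$ with leak $\eta$* if, for every $z$, the sign of $\ell(z)$ is shared by $P(z)$ and by $(1-\eta)P(z)+\eta P(z+e_j)$ for every $j$ with $z_j=0$.

**Lemma 3.3.** *Let $d\ge1$ and $\eta=2^{-d-5}$. There is a nowhere-zero affine function $\ell$ of $O(d)$ bits, with integer coefficients of magnitude $2^{O(d)}$, that no polynomial of degree at most $d$ represents with leak $\eta$.*

*Proof.* Put $r=2d+1$, $B=d\,30^r/\eta$ and $q=(r^2+r)B+1$, so that $\log q=O(d)$. Take $\lambda$ from Lemma 3.1, and write $x$ for all its variables. For $y\in\{0,1\}^r$ define
$$\ell(y,x)=2\Big(\lambda(x)+B\sum_{j=1}^rjy_j-r^2B\Big)-1.$$
Suppose that $P$ has degree at most $d$ and represents $\ell$ with leak $\eta$.

For an integer $t\in[0,rB]$, the number $\sigma(y,t)=t+r^2B-B\sum_jjy_j$ lies in $[0,q-1]$. Define
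$$Q(y,t)=\mathbb E_{x\sim\nu_{\sigma(y,t)}}P(y,x).$$
By Lemma 3.1, $Q$ is given by a polynomial of total degree at most $d$ in $(y,t)$. On the support of this expectation, $\ell=2t-1$. Hence
$$Q(y,0)<0<Q(y,t)\qquad(t=1,\dots,rB).$$

Let $H(y)>0$ be the maximum of $|Q(y,t)|$ over real $t\in[0,rB]$. The sign change between $0$ and $1$, together with Fact 2.2, gives $|Q(y,0)|\le dH(y)/B$.

If $y_j=0$, then $\sigma(y+e_j,jB)=\sigma(y,0)$. Averaging the leak condition therefore gives $(1-\eta)Q(y,0)+\eta Q(y+e_j,jB)<0$, and so
$$0<Q(y+e_j,jB)\le\frac d{\eta B}H(y)=30^{-r}H(y).\tag{2}$$

We now look for a point $y$ at which (2) supplies $d+1$ near-zeros of $Q(y,\cdot)$. For fixed $t$, expand $Q$ as a multilinear polynomial in the variables $1-y_j$. It has at most $2^r$ coefficients. Each is a signed sum of at most $2^d$ values at points with at most $d$ zeros. Such points have weight more than $d$, so
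$$\max_yH(y)<4^r\max_{|y|>d}H(y).\tag{3}$$

Choose $y$ to maximize $4^{r|y|}H(y)$. By (3), $|y|\ge d+1$. By maximality, $H(y-e_j)\le4^rH(y)$ whenever $y_j=1$. Applying (2) at $y-e_j$ shows that
$$|Q(y,jB)|\le(4/30)^rH(y)$$
for at least $d+1$ values $j_0<\dots<j_d$ in $\{1,\dots,r\}$.

Interpolate $Q(y,\cdot)$ at the nodes $j_iB$. On $[0,rB]$, the $i$th Lagrange basis polynomial has magnitude at most $r^d/(i!(d-i)!)$. These bounds sum to $(2r)^d/d!\le e^{2r}$. Thus $H(y)\le(4e^2/30)^rH(y)<H(y)$, a contradiction. ∎

### 3.3 A Leaky Gadget

The use of one-sided ambiguity in a conjunction goes back to [MP69], and was developed in [BT15, She14]. We combine it with an address that is hard to read.

**Lemma 3.4.** *Let $d\ge1$, let $L\ge2$ be a power of two, and put $D=dL/2$ and $\eta=2^{-d-5}$. There are a deterministic $\{0,1\}$-valued decision tree $G$ with $O(d4^L)$ leaves, distributions $\mu_0,\mu_\eta$ on $G^{-1}(0)$, and a distribution $\mu_1$ on $G^{-1}(1)$, such that*

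*(i) $\mu_0\equiv_{L/2-1}\mu_1$, and*

*(ii) $\mu_\eta\equiv_D(1-\eta)\mu_0+\eta\mu_1$.*

*Proof.* **One conjunction.** Let $\xi=16\eta=2^{-d-1}$. Choose $w=O(dL^2)$ with $w\ge d+1$ and $c_0\sqrt{w(d+1)}>D$. By Fact 2.1, every polynomial $P$ of degree at most $D$ satisfies
$$\xi|P(1^w)|\le\max_{u\ne1^w}|P(u)|.$$
Let $\kappa_1$ be the point mass at $1^w$. By linear programming duality, $\kappa_1\equiv_D\kappa^+-\kappa^-$ for nonnegative measures $\kappa^\pm$ that avoid $1^w$ and have combined mass at most $1/\xi$. Adding a common measure to both, we may take their masses to be $1/\xi$ and $1/\xi-1$. Normalizing gives distributions $\kappa_\xi,\kappa_0$ that avoid $1^w$ and satisfy
$$\kappa_\xi\equiv_D(1-\xi)\kappa_0+\xi\kappa_1.\tag{4}$$

**Two distributions of counts.** Let $h=L/2$. Lagrange interpolation gives $R(0)=\sum_{i=h}^{2h-1}c_iR(i)$ for all polynomials $R$ of degree less than $h$, where
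$$|c_i|=\frac hi\binom{2h-1}h\binom{h-1}{i-h}\le8^i.$$
Set $c_0'=-1$, set $c_i'=0$ for $0<i<h$, and set $c_i'=c_i$ for $h\le i<L$. On $\{0,\dots,L-1\}$ define
$$\alpha_0(i)=8^i/Z,\qquad\alpha_1(i)=(8^i+c_i')/Z,\qquad Z=\sum_{i<L}8^i.$$
These are probability distributions with the same moments of order less than $h$. Moreover $\alpha_1(0)=0$, and $\alpha_1(i)\le16\alpha_0(i-1)$ for $i\ge1$.

**The gadget.** For each $a\in\mathbb F_2^{\log L}$, the input has a bit $v_a$ and a block $u_a\in\{0,1\}^w$. The *address* is $\sum_av_aa$, and $G$ is the conjunction of the addressed block. Reading $v$ first gives a tree with $2^L(w+1)=O(d4^L)$ leaves.

To sample $\mu_z$ for $z\in\{0,1\}$, draw $v$ uniformly and independently draw $i\sim\alpha_z$. Choose a uniformly random set $J$ of $i$ blocks, subject to containing the addressed block if $z=1$ and avoiding it if $z=0$. Draw the blocks independently, from $\kappa_1$ inside $J$ and from $\kappa_0$ outside it.

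For (i), take a monomial of degree less than $h$. It omits more than half of the bits $v_a$, and the omitted indices span $\mathbb F_2^{\log L}$. Given the bits of $v$ that it reads, the address is therefore uniform. Given also $i$, the set $J$ is a uniform set of size $i$. So the expectation of the monomial given $i$ is a polynomial in $i$ of degree less than $h$, and this polynomial does not depend on $z$. This proves (i).

For (ii), let $\mu_1^0$ and $\mu_1^\xi$ be obtained from $\mu_1$ by redrawing the addressed block from $\kappa_0$ and $\kappa_\xi$, respectively. Both are supported on $G^{-1}(0)$. By (4),
$$\mu_1^\xi\equiv_D(1-\xi)\mu_1^0+\xi\mu_1.$$
The distribution $\mu_1^0$ is sampled like $\mu_0$, except that the count is $i-1$ with $i\sim\alpha_1$. Hence $\mu_1^0\le16\mu_0$ pointwise. It follows that
$$\mu_\eta=\tfrac1{16}\mu_1^\xi+(1-\eta)\mu_0-\tfrac{1-\xi}{16}\mu_1^0$$
is a probability distribution on $G^{-1}(0)$, and it satisfies (ii). ∎

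### 3.4 Putting the Pieces Together

**Lemma 3.5.** *Take $\ell$, on $m=O(d)$ bits, from Lemma 3.3 and $G$ from Lemma 3.4. On disjoint sets of variables $x^1,\dots,x^m$, the function $\ell(G(x^1),\dots,G(x^m))$ has threshold degree more than $dL/2$.*

*Proof.* Suppose $P$ has degree at most $dL/2$ and has the correct sign everywhere. For $z\in\{0,1\}^m$, let $\tilde P(z)$ be the expectation of $P$ under independent $x^j\sim\mu_{z_j}$. It has the sign of $\ell(z)$.

The expectation of a monomial is a product over $j$. By (i), the $j$th factor depends on $z_j$ only if the monomial has at least $L/2$ variables in $x^j$. Thus $\tilde P$ has degree at most $d$.

If $z_j=0$, draw $x^j$ from $\mu_\eta$ instead. The gadget values are still $z$, so the expectation still has the sign of $\ell(z)$. By (ii), it equals $(1-\eta)\tilde P(z)+\eta\tilde P(z+e_j)$. This contradicts Lemma 3.3. ∎

For $L=2$, the gadget is a polynomial with three monomials in $O(d)$ variables. Taking $d=\Theta(\sqrt n)$ proves Corollary 1.6. The next proposition contains the lower bound in Theorem 1.4.

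**Proposition 3.6.** *There is an absolute constant $0<c_1\le1$ such that some $(k,s,\Delta)$-tree $g$ has rational values, $|g|\ge2^{-O(\Phi)}$ everywhere, and $\deg_\pm(g)\ge c_1\Phi$. For $D=\lceil c_1\Phi\rceil-1$, there is a distribution $\mu$ with rational probabilities such that*
$$\mathbb E_\mu[g\phi]=0\quad\text{for every polynomial }\phi\text{ of degree at most }D.\tag{5}$$

*Proof.* Let $d=\lfloor K/C\rfloor$ for a large constant $C$. If $d=0$, then $\Phi=O(\log k)$ by (1), and we take $g$ to be a parity of $\lfloor\log k\rfloor$ bits.

Otherwise let $L$ be the largest power of two with $2^L\le4\sqrt k/K$. Then $L\ge2$ and $L>\frac12\log(4\sqrt k/K)$. By (1), $dL/2\ge\Phi/(8C)$.

Write $\ell(z)=a_0+\sum_{j=1}^ma_j(2z_j-1)$ and $W=\sum_{j=0}^m|a_j|=2^{O(d)}$. The tree chooses $j$ with probability $|a_j|/W$. It outputs $\mathrm{sign}(a_0)$ if $j=0$, and $\mathrm{sign}(a_j)(2G(x^j)-1)$ otherwise. Its mean function $g$ is the function in Lemma 3.5 divided by $W$. Since $d\le\Phi$, we have $|g|\ge2^{-O(\Phi)}$.

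For large $C$ we have $m+1\le K\le\Delta^s$, so the choice of $j$ takes at most $s$ stochastic transitions. The number of leaves is $O(d^24^L)=O(k/C^2)$, which is at most $k$ for large $C$.

In both cases $g$ is nowhere zero, and no $P$ of degree at most $D$ has $Pg>0$ everywhere. Gordan's theorem of the alternative gives $\mu$. It can be taken rational because the linear system is rational. ∎

## 4 The Statistical Query Lower Bounds

### 4.1 Hiding the Relevant Coordinates

We use a version of the orthogonality argument of [BFJ+94]. Let $\Omega=\Omega_1\times\dots\times\Omega_p$ be finite, with the uniform measure. Let $A$ be a probability density on $\Omega$, and let $F:\Omega\to[-1,1]$.

Under the reference distribution $\mathcal D_0$, the example is an array $X=(X_{a,i})_{a\in[p],i\in[N]}$ of independent uniform elements $X_{a,i}\in\Omega_a$, and the label $b$ is an independent uniform sign. For $\theta\in[N]^p$, put $X_\theta=(X_{a,\theta_a})_a$. Let $\mathcal D_\theta$ have density $A(X_\theta)(1+bF(X_\theta))$ relative to $\mathcal D_0$.

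**Lemma 4.1.** *Suppose $A-1$ and $AF$ are $D$-balanced and $0<\epsilon\le\mathbb E[A|F|]/4$. For all sufficiently large powers of two $N$, learning the family $\{\mathcal D_\theta\}$ to error $\mathrm{opt}+\epsilon$ has SQ cost more than $Q=N^{(D+1)/4}$.*

*Proof.* Since $AF$ is nonzero and $D$-balanced, $p>D$. Evaluate the polynomials of degree at most $D$ over $\mathbb F_N$ at $p$ distinct points. This gives $Q^4$ vectors $\theta$, any two of which agree in at most $D$ positions.

Let $G_\theta=(A-1+bAF)(X_\theta)$. For two different vectors in our set, condition on $b$ and on the entries that both select. The two functions become independent, and each has mean zero. So the $G_\theta$ are orthogonal under $\mathcal D_0$. They also satisfy $\mathbb EG_\theta^2\le2\|A\|_\infty$. By Bessel's inequality, for any query $\phi$,
$$|\mathbb E_{\mathcal D_\theta}\phi-\mathbb E_{\mathcal D_0}\phi|=|\mathbb E_{\mathcal D_0}[\phi G_\theta]|$$
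exceeds $1/Q$ for at most $2\|A\|_\infty Q^2$ vectors $\theta$.

Fix the learner's randomness and answer its queries according to $\mathcal D_0$. Let $h$ be its output, and regard $bh$ as one more query. For all but $2\|A\|_\infty Q^2(Q+1)=o(Q^4)$ vectors $\theta$, every answer is valid and $\mathbb E_{\mathcal D_\theta}[bh]\le1/Q\le\epsilon$. For these vectors the excess error is at least $3\epsilon/2$.

Thus, against the oracle that gives the reference answer whenever it is valid, the learner succeeds on a random $\theta$ with probability $o(1)$. ∎

The proof is unchanged if independent uniform bits are appended to every example.

### 4.2 A Fixed Marginal

Testing a protocol through the pairwise consistency of its views is an idea of Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS07]. We need a protocol with very few communicating pairs.

**Lemma 4.2.** *Let $g:\{0,1\}^m\to[-1,1]$ be nowhere zero, and let $\mu$ be a rational distribution satisfying (5). There are a finite product space $\Omega$, bits $y_1,\dots,y_m$ that each depend on one coordinate, and $O(m+D^2)$ tests that each depend on at most two coordinates, such that*
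$$F=g(y)\cdot\mathbf 1[\text{all tests pass}]$$
*is $D$-balanced and not identically zero.*

*Proof.* **The protocol.** Take a superconcentrator with $m+2D+1$ sources. Call $m$ of its sources *inputs* and $2D+1$ of its sinks *servers*. Delete every vertex that cannot reach a server. The remaining vertices are the parties, and input $i$ holds the bit $y_i$. Write $\mu(y)=W(y)/B$ with integers $W(y)$ and $B$.

In the first phase, messages lie in $\mathbb F_2^m$. Input $i$ starts with $y_ie_i$, and every other vertex starts with zero. In topological order, each non-server adds its incoming messages to its starting value. It splits the sum into uniformly random additive shares, one for each outgoing edge. If $\sigma_a$ is the sum received by server $a$, then $\sum_a\sigma_a=y$.

In the second phase, each server chooses a uniform $c_a\in\mathbb Z_B$. Using Fact 2.4 on the inputs $(\sigma_a,c_a)$, the servers decide whether
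$$\Big(\sum_ac_a\bmod B\Big)<W\Big(\sum_a\sigma_a\Big),$$
and they *accept* if so. Given $y$, they accept with probability $\mu(y)$.

**Privacy.** Fix a set $T$ of at most $D$ parties. Let $I$ be the set of inputs that have no path to a server avoiding $T$. This includes the inputs in $T$. We have $|I|\le D$, because any $D+1$ inputs have disjoint paths to servers.

Given $y$, the first-phase messages are uniform among the solutions of the conservation equations at the non-servers. Suppose we flip $y_i$ for some $i\notin I$. Adding $e_i$ along a path from $i$ to a server that avoids $T$ is a bijection between the two solution sets. It changes no message on an edge touching $T$. So the distribution of the first-phase views of $T$ depends only on $y_I$.

Some server lies outside $T$. Hence, given $y$, the whole first phase, and the $c_a$ with $a\in T$, the acceptance probability is still $\mu(y)$. Given acceptance and all second-phase inputs, Fact 2.4 says that the remaining views of $T$ have a distribution depending only on the pairs $(\sigma_a,c_a)$ with $a\in T$. Therefore, for every function $\phi$ of the views of $T$, there is a function $\phi'$ with
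$$\mathbb E[\phi\cdot\mathbf 1[\text{accept}]\mid y]=\mu(y)\,\phi'(y_I).\tag{6}$$

**The tests.** Let $\Omega_a$ be the set of all conceivable views of party $a$. It contains every combination of an input bit (if $a$ is an input), random choices and incoming messages. A view determines the messages that its party would send.

For each edge, and for each pair of servers, test that the messages recorded as received are those that the sender's view prescribes. Add one test that the first server accepts. This makes $O(m+D^2)$ tests.

By induction over the steps of the protocol, each setting of the inputs and random choices extends to exactly one tuple of views that passes the consistency tests. So a uniform point of $\Omega=\prod_a\Omega_a$, conditioned on consistency, is a random execution on a uniform $y$. By (6) and (5),
$$\mathbb E[F\phi]=\Pr[\text{consistent}]\cdot2^{-m}\,\mathbb E_\mu[g(y)\phi'(y_I)]=0.$$
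Accepting executions exist and $g$ is nowhere zero, so $F$ is not identically zero. ∎

*Proof of Theorem 1.1.* Apply Proposition 3.6 with $k'=\lfloor k/C\rfloor$ in place of $k$, for a large constant $C$. Then $g$ has $m<k'$ variables, $D\le2\sqrt{k'}$, and $D+1=\Omega(\Phi)$. Take $F$ from Lemma 4.2, with $A=1$ and $\epsilon=\mathbb E|F|/4$.

We turn the array $X$ into Boolean features. For each test, include its outcome on every choice of entries from the one or two rows it involves. For each input party, include the input bit of each of its $N$ entries. This gives $O(kN^2)$ features. Choose the largest power of two $N$ for which there are at most $n$, and pad with zeros. For large $n$ we have $N\ge n^{1/3}$. Since $A=1$, the distribution $\mathcal X$ of the features does not depend on $\theta$.

The function $F(X_\theta)$ is computed by the following tree. It reads the test features selected by $\theta$ and exits to a coin at the first failure. If all tests pass, it runs $g$ on the selected input bits. This tree has $O(k')$ leaves, so it is a $(k,s,\Delta)$-tree when $C$ is large.

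A query on the features is also a query on $X$, and the Bayes error is the same for both. Lemma 4.1 gives SQ cost more than $n^{(D+1)/12}=n^{\Omega(\Phi)}$. ∎

### 4.3 Marginals Close to Uniform

When the marginal may depend on the target, a single conjunction can replace the protocol.

*Proof of Theorem 1.7.* Apply Proposition 3.6 with $\lfloor k/2\rfloor$ in place of $k$. Then $g$ has $m<k/2$ variables, $D\le\Phi\le2\sqrt k$, and $D+1=\Omega(\Phi)$. Let $R=2^m\mu$. A superscript $\le D$ denotes truncation of the Fourier expansion at degree $D$. The Fourier coefficients of $R$ have magnitude at most 1, so
$$\|R^{\le D}\|_\infty\le\min(k^D,2^m).$$

Take $2D+1\le r\le k/4$. Let $J(u)=\mathbf 1[u=1^r]$ on $\{0,1\}^r$, and put
$$\beta=2^{-r}\binom r{\le D}\le\frac12,\qquad\psi=\frac{J-J^{\le D}}{1-\beta}.$$
Then $\psi$ is $D$-balanced, $\psi(1^r)=1$, and $|\psi|\le2\beta$ elsewhere. For $\gamma>0$ with $\gamma\|R^{\le D}\|_\infty\le1$, define
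$$A(u,y)=\gamma R(y)+(1-\psi(u))\big(1-\gamma R^{\le D}(y)\big),\qquad F(u,y)=J(u)g(y).$$
Then $A\ge0$, and both
$$A-1=\gamma(R-R^{\le D})-\psi\cdot(1-\gamma R^{\le D})\qquad\text{and}\qquad AF=\gamma JRg$$
are $D$-balanced, the latter by (5). In particular, $A$ is a density. We also have
$$\mathbb E[A|F|]=\gamma2^{-r}\,\mathbb E_\mu|g|\ge\gamma2^{-r-O(\Phi)}.$$

The function $F$ is a $(k,s,\Delta)$-tree: exit to a coin at the first zero of $u$, and otherwise run $g$. Apply Lemma 4.1 with each $\Omega_a=\{0,1\}$ and $N=\Omega(n/k)$, padding with uniform bits. For large $n$, this gives SQ cost $n^{\Omega(\Phi)}$ at every accuracy $\epsilon\le\mathbb E[A|F|]/4$.

For (a), take $r=2D+1$ and $\gamma=k^{-D}$. Then $\mathbb E[A|F|]\ge k^{-O(\Phi)}$.

For (b), take $r=\lfloor k/4\rfloor$ and $\gamma=2^{-k}$. Then $\mathbb E[A|F|]\ge2^{-O(k)}$ and $\beta=2^{-\Omega(k)}$. The density of the marginal is at most
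$$\|A\|_\infty\le2^{-k/2}+(1+2\beta)(1+2^{-k/2})=1+2^{-\Omega(k)}.\qquad∎$$

## 5 Learning Under Any Marginal in $n^{O(\Phi)}$ Time

### 5.1 Degree $7\Phi$ Suffices

We combine Blum's rank argument [Blu92] with rational approximation, as in [BRS95]. Small subtrees are represented exactly, in the spirit of [KS04, HS07].

Say that a function has *order at most $R$* if it is a pointwise limit of ratios $p/q$, where $q>0$ on the cube, $\deg q\le R$ and $\deg p\le R+K$.

**Lemma 5.1.** *A tree with $k'$ leaves, at most $s'\ge0$ stochastic nodes per path, and stochastic out-degree at most $\Delta$ has order at most*
$$R(k',M')=3M'\log\Big(1+\frac{k'}{KM'}\Big),\qquad M'=\Delta^{s'}.$$

*Proof.* We induct on the tree. If $k'\le K$, the mean function is a polynomial of degree at most $K$, so it has order zero. Assume $k'>K$.

Suppose the root is stochastic, with subtrees of sizes $k_i$. Putting the ratios over a common denominator adds the orders. By concavity, $\sum_iR(k_i,M'/\Delta)\le R(k',M')$.

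Suppose the root is a decision node. Let the literal $z$ lead to the smaller subtree, approximated by $p_1/q_1$. Let $p_0/q_0$ approximate the other subtree. As $\Lambda\to\infty$, the ratio
$$\frac{p_0+\Lambda zp_1}{q_0+\Lambda zq_1}$$
equals $p_0/q_0$ where $z=0$ and tends to $p_1/q_1$ where $z=1$. So the order is at most $\max\{R(k',M'),\,R(k'/2,M')+1\}$. Since $k'>K$,
$$R(k',M')-R(k'/2,M')\ge3M'\log\Big(1+\frac1{2M'+1}\Big)\ge\frac{3M'}{2M'+1}\ge1.\qquad∎$$

*Proof of the upper bound in Theorem 1.4.* Take $p/q$ close enough to $f$ that $p-vq$ has the sign of $f-v$ wherever $f\neq v$. Its degree is at most $K+R(k,M)$. If $K=\sqrt k$, then $R(k,M)=3\Phi$. If $K=M$, then $R(k,M)=3M\log(1+k/M^2)\le6\Phi$. Finally, $K\le\Phi$ by (1). ∎

*Proof of Corollary 1.5.* If $f$ and $f'$ are $k$-leaf trees, then $(f-f')/2$ is a $2k$-leaf tree. Its sign is represented by a polynomial $P$ of degree at most $14\sqrt{2k}\le20\sqrt k$. If the moments agree, then $\mathbb E[P\cdot(f-f')]=0$, which forces $f=f'$ almost surely. For the converse, take $g$ and $-g$ under the marginal $\mu$ of Proposition 3.6, with $s=1$ and $\Delta=k$. ∎

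### 5.2 The Algorithm

First we bound the coefficients of the representing polynomials. Put $W=2^k\cdot(2^k)!$.

**Lemma 5.2.** *For every $(k,s,\Delta)$-tree $f$ and every $v$, there is a polynomial $P_v$ of degree at most $7\Phi$, whose coefficients have absolute sum at most $W$, such that $P_v\cdot(f-v)\ge|f-v|$ everywhere.*

*Proof.* Restrict attention to the variables of the tree. Consider the inequalities $\mathrm{sign}(f(x)-v)P(x)\ge1$, over all $x$ with $f(x)\ne v$. By Theorem 1.4, they form a feasible system in the at most $2^k$ coefficients of $P$. Its matrix has entries in $\{0,\pm1\}$. A feasible system has a solution obtained from a nonsingular square subsystem by setting the other unknowns to zero. By Cramer's rule, each coefficient of this solution has magnitude at most $(2^k)!$. ∎

We now boost on the level sets of the current hypothesis, as in multicalibration [HKRR18, GHK+23].

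> **Algorithm 1 (LevelSetLearn).** Let $\alpha=1/\lceil3W/\epsilon\rceil$ and $\Gamma=\alpha\mathbb Z\cap[-1,1]$. Start with $h=0$ and repeat:
>
> 1. For every $v\in\Gamma$ and $|S|\le7\Phi$, estimate $E(v,S)=\mathbb E[(b-v)\,x_S\,\mathbf 1[h(x)=v]]$ to within $\alpha/|\Gamma|$.
> 2. For each $v$, let $S_v$ give the estimate of largest magnitude, and let $\sigma_v\in\{\pm1\}$ be the sign of that estimate.
> 3. If these $|\Gamma|$ magnitudes sum to at most $2\alpha$, output $\mathrm{sign}(h)$.
> 4. Otherwise put $\phi(x)=\sigma_{h(x)}x_{S_{h(x)}}$, and replace $h$ by $h+\alpha\phi$ clipped to $[-1,1]$.

*Proof of Theorem 1.2.* The hypothesis always takes values in $\Gamma$. Whenever Step 4 runs, $\mathbb E[(f-h)\phi]\ge\alpha$. Hence
$$\mathbb E(f-h-\alpha\phi)^2\le\mathbb E(f-h)^2-\alpha^2.$$
Clipping cannot increase the squared error, so there are at most $1/\alpha^2$ updates.

At termination, $\sum_v\max_S|E(v,S)|\le3\alpha$. By Lemma 5.2,
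$$\mathbb E|f-h|\le\sum_v\mathbb E\big[P_v\cdot(f-v)\,\mathbf 1[h=v]\big]\le3\alpha W\le\epsilon.$$
The excess error of $\mathrm{sign}(h)$ is $\mathbb E[|f|\,\mathbf 1[\mathrm{sign}\,h\ne\mathrm{sign}\,f]]$, which is at most $\mathbb E|f-h|$.

The hypothesis can be evaluated by replaying the updates. Using fresh samples in each round, Hoeffding's inequality and a union bound show that $\mathrm{poly}(1/\alpha)\cdot\Phi\log(n/\delta)$ samples make all estimates accurate with probability $1-\delta$. Each round makes $|\Gamma|\,n^{O(\Phi)}$ estimates, which gives the stated running time. ∎

### 5.3 Comparison to Chen and Moitra's Algorithm

The logarithmic exponent in [CM19] comes from a pigeonhole argument. One of the factors $x_i$, $x_i-1$ and $x_i-\frac12$ annihilates at least a third of the remaining subcubes. The last factor does so only in expectation, using the fact that a free coordinate is unbiased and independent of the others.

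Under a general marginal this cancellation is unavailable, and Algorithm 1 relies instead on polynomials that have the right sign at every point. Theorems 1.1 and 1.7 show that the resulting exponent is optimal for SQ algorithms, up to a constant factor. Our leading factor is doubly exponential in $k$, which is worse than that of [CM19]. We have not determined its optimal size.
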